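# How Many Edge Signs Does a Stationary Covariance Reveal? Limits for Linear SDEs on Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many edge signs of a stationary linear stochastic differential equation are determined by its covariance matrix when the diagonal diffusion matrix is unknown. Van Seeventer and Salehkaleybar showed that a sign can be identifiable at some covariance matrices and not at others, and found both outcomes to be frequent in small graphs. We prove that this balance disappears in large, fully observed tournaments, although a known diffusion matrix identifies the entire drift there. First, take any tournament on $d$ nodes with a uniformly well-conditioned model whose typical edge weights have order $d^{-1/2}$. For all coupling strengths outside a set of vanishing measure, the fraction of identifiable signs tends to zero. This persists if every noise variance is known to relative error $\varepsilon\gg d^{-1/2}$, whereas $\varepsilon\ll d^{-1/2}$ identifies almost all signs. Second, take the complete acyclic graph and a random covariance matrix from a class that includes the standard inverse Wishart laws. An edge with $k$ observed confounders and no mediators is then identifiable with probability exactly $2^{-k}$. The expected number of identifiable signs in the whole graph is bounded independently of $d$.

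## 1 Introduction

Many dynamical systems can be measured only once per unit, so the available data are snapshots of an equilibrium. Stationary linear stochastic differential equations (SDEs) are a basic causal model for such data (Fitch, 2019; Varando and Hansen, 2020). Their drift entries are direct causal effects, and the data constrain these entries through the stationary covariance matrix.

What can be recovered depends on what is known about the noise. With a known diffusion matrix, the drift is identifiable in every graph without 2-cycles (Dettling et al., 2023). Van Seeventer and Salehkaleybar (2026) assume only that the diffusion matrix is diagonal, and ask for the sign of an edge. They show that a sign can be *partially identifiable*, meaning that some covariance matrices determine it and others do not. Their two proved examples are the confounding triangle and the directed 3-cycle. In their simulations, the target sign is identifiable in 44% and 64% of the instances of these graphs.

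These figures suggest that many signs can be recovered by examining the covariance matrix at hand, even when the graph gives no guarantee. We ask how far this extends. The two examples are exactly the tournaments on three nodes, so we consider tournaments on $d$ nodes. These are the maximal graphs in which a known diffusion matrix always identifies the drift, so any ambiguity in them is due to the unknown noise. We obtain the following results.

- **A threshold for all tournaments.** Consider uniformly well-conditioned models with typical edge weights of order $d^{-1/2}$. Averaged over the coupling strength, only a vanishing fraction of signs is identifiable. Knowing the noise variances to relative error $\varepsilon$ does not change this if $\varepsilon\sqrt d\to\infty$, and restores almost all signs if $\varepsilon\sqrt d\to0$ (Theorem 4.3). The graph may contain cycles, and the weights need not be random.
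- **A bounded number of identifiable signs.** For the complete acyclic graph and the random covariance matrices of Definition 2.3, each observed confounder exactly halves the probability of identifying an edge between consecutive nodes. In expectation, only $O(1)$ of the $\binom d2$ signs are identifiable (Theorem 4.5).
- **Subgraphs and whole graphs.** In the same random setting, $m$ unknown upstream variances leave any fixed set of at most $cm$ downstream edge weights jointly unconstrained, with high probability (Theorem 4.6). In contrast, if all correlations are negative, every sign in every tournament is identifiable (Proposition 4.4).

The negative results concern identifiability itself, so no better criterion or estimator can overcome them.

## 2 Preliminaries and Problem Setup

### 2.1 Background and Notation

We write $PD_d$ for the positive definite $d\times d$ matrices and $PDD_d$ for the diagonal ones among them. The $k$th diagonal entry of $D\in PDD_d$ is $D_k$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

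Consider the Ornstein–Uhlenbeck process $dX=AX\,dt+D^{1/2}dW$ with $D\in PDD_d$. If $A$ is Hurwitz stable, the stationary covariance $\Sigma$ is the unique solution of
$$A\Sigma+\Sigma A^T=-D. \tag{1}$$
Conversely, if (1) holds with $\Sigma,D\in PD_d$, then $A$ is Hurwitz stable by Lyapunov's theorem. We then say that $(A,D)$ *generates* $\Sigma$.

All graphs $G=(V,E)$ have $V=\{1,\dots,d\}$ and contain every self-loop, and all variables are observed. The set of non-loop edges is $E^\circ$. For $e=(i\to j)$ we put $A_e=A_{ji}$, and $\mathbb R^E$ is the space of matrices with support contained in $E$.

A *tournament* has exactly one edge between any two distinct nodes. The *complete DAG* is the tournament with edges $i\to j$ for $i<j$. For its edge $i\to j$, the nodes $k<i$ are the *confounders* and the nodes $i<k<j$ are the *mediators*.

### 2.2 Definitions

A pair $(A,D)$ is *admissible* if $\operatorname{supp}(A)=E$ and $D\in PDD_d$.

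**Definition 2.1 (Pointwise Sign Identifiability).** Let $\Sigma$ be generated by an admissible pair. An edge $e$ is *identifiable at $\Sigma$* if $A_e$ has the same sign in all admissible pairs that generate $\Sigma$.

This is the pointwise notion of van Seeventer and Salehkaleybar (2026). They also impose faithfulness, which for a tournament means that $\Sigma$ has no zero entry. The proofs below show that this holds outside a null set in each of our settings.

**Definition 2.2 ($\varepsilon$-Identifiability).** Let an admissible pair $(A,D)$ generate $\Sigma$, and let $0<\varepsilon\le1$. An edge $e$ is *$\varepsilon$-identifiable* if $\operatorname{sign}(A'_e)=\operatorname{sign}(A_e)$ for every admissible $(A',D')$ that generates $\Sigma$ and satisfies $|D'_k-D_k|<\varepsilon D_k$ for all $k$.

Equation (1) is homogeneous in $(A,D)$. Nothing changes, therefore, if the approximate variances are known only up to a common factor.

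**Definition 2.3 (Triangular Ensemble).** Fix a symmetric sub-Gaussian random variable $\xi$ that has variance one and a density. A random $\Sigma$ follows a *triangular ensemble* if $\Sigma^{-1}=U^TU$, where

- $U$ is lower triangular,
- its entries below the diagonal are independent copies of $\xi$, and
- its diagonal is positive and independent of those entries, but otherwise arbitrary.

**Example.** By the Bartlett decomposition, Definition 2.3 covers the inverse Wishart law with identity scale and any number of degrees of freedom greater than $d-1$. Up to an irrelevant scalar factor, it also covers the covariance of a linear structural equation model on the complete DAG with equal error variances and independent coefficients distributed as $\beta\xi$, for any $\beta>0$.

### 2.3 Sign Counting Problem

Given a tournament and a covariance matrix, determine how many edges in $E^\circ$ are identifiable. If few are, determine how small $\varepsilon$ must be for most edges to become $\varepsilon$-identifiable.

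## 3 Related Work

Dettling et al. (2023) prove that a known diffusion matrix identifies the drift in graphs without 2-cycles. Our Lemma 4.1 is a quantitative form of their argument. Garcez Vicente and Salehkaleybar (2026) treat 2-cycles and latent variables, and Schwank and Drton (2026) treat nonlinear drifts. These works also take the diffusion as given.

Other work draws on information beyond one covariance matrix. Recke and Hansen (2026) use higher cumulants under non-Gaussian noise. Salehkaleybar (2026) uses interventions, and observes that upstream noise enters the downstream Lyapunov equation through regression coefficients. The same mechanism underlies our treatment of confounders.

The closest work is van Seeventer and Salehkaleybar (2026). They give a pointwise criterion, called the $\mathcal M^0$ criterion, which can be checked by linear programming. For the confounding triangle they prove that both outcomes have positive measure, and they estimate the frequencies numerically. They propose subgraph and graph-level sign identifiability as future work. We know of no earlier bound on the number of identifiable signs, or on the accuracy with which the diffusion must be known.

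The $d^{-1/2}$ scaling of interactions is that of May (1972). The proof of Theorem 4.6 uses a standard counting argument for random cones, in the spirit of Wendel (1962).

## 4 Limits of Edge-Sign Identifiability

Section 4.1 treats arbitrary tournaments with deterministic weights. Section 4.2 gives sharper results for the complete DAG with a random covariance matrix.

### 4.1 Sign Identifiability in General Tournaments

We begin with two lemmas that reduce the problem to one number per edge. Let $\mathcal L_\Sigma(B)=-(B\Sigma+\Sigma B^T)$.

**Lemma 4.1.** *Let $G$ be a tournament and let the eigenvalues of $\Sigma\in PD_d$ lie in $[1/\kappa,\kappa]$. Then $\mathcal L_\Sigma$ is a bijection from $\mathbb R^E$ to the symmetric matrices, and $\|B\|_F\le\kappa^2\|\mathcal L_\Sigma(B)\|_F$ for all $B\in\mathbb R^E$.*

*Proof.* Put $N=\mathcal L_\Sigma(B)$. Split $\Sigma^{-1/2}B\Sigma^{1/2}$ into its symmetric part $H=-\frac12\Sigma^{-1/2}N\Sigma^{-1/2}$ and its skew part $H'$. Since $G$ has no 2-cycles,
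$$\|H\|_F^2-\|H'\|_F^2=\operatorname{tr}(B^2)=\sum_iB_{ii}^2\ge0 .$$
Hence $\|B\|_F\le\kappa\|H+H'\|_F\le\sqrt2\,\kappa\|H\|_F\le\kappa^2\|N\|_F$. The map is thus injective, and both spaces have dimension $d(d+1)/2$. ∎

Let $\Pi_k$ be the matrix whose only non-zero entry is a one in position $(k,k)$, and put $B^k=\mathcal L_\Sigma^{-1}(\Pi_k)$. For each $D\in PDD_d$, the unique drift in $\mathbb R^E$ that generates $\Sigma$ is
$$A=\sum_{k=1}^dD_kB^k. \tag{2}$$
We call $B^k_e$ the *contribution* of node $k$ to edge $e$.

**Lemma 4.2 (Margin Criterion).** *Let $G$ be a tournament, let an admissible pair $(A,D)$ generate $\Sigma$, and define*
$$\mu_e=\frac{|A_e|}{\sum_kD_k|B^k_e|}\in(0,1].$$
*Then $e$ is $\varepsilon$-identifiable if and only if $\varepsilon\le\mu_e$. It is identifiable at $\Sigma$ if and only if its contributions are all non-negative or all non-positive, which is equivalent to $\mu_e=1$.*

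*Proof.* By (2), each entry of $A'$ indexed by $E$ is a linear form in $D'$. None of these forms vanishes at $D$, so the $D'$ that give admissible pairs are dense in $PDD_d$.

As $D'$ ranges over the open box of Definition 2.2, $A'_e$ ranges over the open interval with centre $A_e$ and radius $\varepsilon\sum_kD_k|B^k_e|$. This interval contains both signs exactly when $\varepsilon>\mu_e$. As $D'$ ranges over $PDD_d$, $A'_e$ takes both signs exactly when two contributions have strictly opposite signs. In either case, density lets us attain both signs with admissible pairs. ∎

Definition 2.1 is therefore the case $\varepsilon=1$ of Definition 2.2.

For each $d$, now fix a tournament, matrices $\Lambda,D\in PDD_d$, and a matrix $J$ with support $E^\circ$. For a *coupling strength* $g\in[0,1]$, let
$$A(g)=-\Lambda+gJ,$$
and let $\Sigma(g)$ be the covariance generated by $(A(g),D)$. We assume the following, with $K\ge1$ independent of $d$.

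- **(A1)** The diagonal entries of $\Lambda$ and $D$ lie in $[1/K,K]$, and $\|J\|\le K$.
- **(A2)** For all $g\in[0,1]$, $A(g)$ is Hurwitz stable and $\|\Sigma(g)\|\le K$.
- **(A3)** $\displaystyle\lim_{\eta\downarrow0}\ \limsup_{d\to\infty}\ \tbinom d2^{-1}\#\{e\in E^\circ:\sqrt d\,|J_e|\le\eta\}=0$.

Under (A1), a typical weight has order at most $d^{-1/2}$. Assumption (A3) says that it is not of smaller order.

**Theorem 4.3 (Accuracy Threshold).** *Assume (A1)–(A3). Let $\varphi_d(g,\varepsilon)$ be the fraction of edges in $E^\circ$ that are $\varepsilon$-identifiable for $(A(g),D)$, and let $\varepsilon_d\in(0,1]$.*

1. *If $\varepsilon_d\sqrt d\to0$, then $\varphi_d(g,\varepsilon_d)\to1$ for every $g\in(0,1]$.*
2. *If $\varepsilon_d\sqrt d\to\infty$, then $\int_0^1\varphi_d(g,\varepsilon_d)\,dg\to0$.*

*In particular, for all $g$ outside a set of measure $o(1)$, only $o(d^2)$ edges are identifiable at $\Sigma(g)$.*

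*Proof sketch.* By Lemma 4.1, a typical contribution has size $O(1/d)$, which gives the first claim. For the second, we need a matching lower bound. The second derivative of $B^k_e$ at $g=0$ is explicit, and it typically has order $1/d$ when $k$ is a parent of the head of $e$. The functions $d\cdot B^k_e(g)$ are holomorphic and bounded in mean square on a neighbourhood of $[0,1]$ that does not depend on $d$. Montel's theorem then carries the lower bound from $g=0$ to most of the interval. Thus $\mu_e$ typically has order $d^{-1/2}$. The full proof is in Appendix A.1.

**Example (Random Drift).** On any sequence of tournaments, let the numbers $\sqrt d\,J_e$ be independent and uniform on $[-a,a]$. Almost surely, (A3) holds and $\|J\|\le C_0a$ for all large $d$, where $C_0$ is an absolute constant (Vershynin, 2018, Theorem 4.4.5). Take $\Lambda$ and $D$ as in (A1), with $\Lambda_k\ge C_0a+1$. Then $A(g)+A(g)^T\preceq-2I$, which gives (A2).

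The next result shows that there is no such bound for every covariance matrix.

**Proposition 4.4 (Graph-Level Identifiability).** *Let $G$ be a tournament and let all off-diagonal entries of $\Sigma\in PD_d$ be negative. Then $\Sigma$ is generated by an admissible pair, and every edge is identifiable at $\Sigma$ with negative sign.*

*Proof.* After rescaling the variables, $\Sigma=I-P$, where $P$ has zero diagonal and positive off-diagonal entries. Define a linear map $\mathcal T$ on $\mathbb R^E$ by $\mathcal T(B)+\mathcal T(B)^T=BP+PB^T$. Its matrix in the standard basis is non-negative, and (1) reads $(\mathrm{Id}-\mathcal T)A=-D/2$.

Lemma 4.1, applied to $I-sP\in PD_d$, shows that $\mathrm{Id}-s\mathcal T$ is invertible for all $s\in[0,1]$. By the Perron–Frobenius theorem, the spectral radius of $\mathcal T$ is an eigenvalue, so it must be less than one. Hence $A=-\sum_{n\ge0}\mathcal T^n(D/2)$ for every $D\in PDD_d$. Each summand is entrywise non-negative. The summand $n=0$ is positive on the self-loops, and the summand $n=1$ equals $(D_i+D_j)P_{ij}/2>0$ on the edge $i\to j$. ∎

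**Remark.** Assumption (A3) cannot be dropped. Take $\Lambda=I$, $D=2I$ and $J_e=-\tau_d$ for all $e\in E^\circ$, with $\tau_d>0$ small enough. Then (A1) and (A2) hold, and all correlations are negative for every $g\in(0,1]$.

### 4.2 The Complete Acyclic Graph

In this section, $c,C>0$ depend only on the law of $\xi$. In particular, they do not depend on $d$ or on the diagonal of $U$. No conditioning assumption is made.

#### 4.2.1 Single Edges

**Theorem 4.5 (Boundedly Many Signs).** *Let $G$ be the complete DAG and let $\Sigma$ follow a triangular ensemble. Almost surely, $\Sigma$ is faithful and is generated by an admissible pair. Moreover:*

1. *The edge $i\to i+1$ is identifiable at $\Sigma$ with probability exactly $2^{-(i-1)}$.*
2. *The edge $i\to j$ is identifiable at $\Sigma$ with probability at most $C\exp\big(-ci-c(j-i)^{1/3}\big)$.*
3. *The expected number of identifiable edges in $E^\circ$ is at most $C$.*

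*Proof sketch.* The contributions to an edge are the values of one quadratic form at the columns of $U$. This form has trace zero, so each confounder contributes either sign with probability bounded away from zero. For consecutive nodes, a quarter turn of the plane shows that this probability is exactly $1/2$. Mediators are harder, because their columns also determine the form. We reveal them one at a time and use a supermartingale. The full proof is in Appendix A.3.

**Remark.** For the confounding triangle, the probability is exactly $1/2$. Van Seeventer and Salehkaleybar (2026) report $0.44$ under a different sampling scheme, which draws $(A,D)$ directly. With ten observed confounders, the probability in Theorem 4.5 is below $0.001$. In a linear structural equation model on the same graph, regression recovers every coefficient.

#### 4.2.2 Subgraphs

Signs that are individually ambiguous could still be constrained jointly. The next result excludes this for sets of downstream edges of up to linear size.

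**Theorem 4.6 (Unconstrained Subgraphs).** *Let $G$ be the complete DAG and let $\Sigma$ follow a triangular ensemble. Fix a set $S\subseteq E^\circ$ of $s$ edges whose endpoints all exceed $m$, where $1\le s\le m$. There is $p\in(0,1)$, depending only on the law of $\xi$, such that the following holds with probability at least*
$$1-2\tbinom m{s-1}(1-p)^{m-s+1}.$$
*For all $D_{m+1},\dots,D_d>0$ and all $y\in\mathbb R^S$, there are $D_1,\dots,D_m>0$ for which the drift (2) satisfies $A_e=y_e$ for every $e\in S$. If $s\le cm$, the probability is at least $1-2\exp(-cm)$.*

*Proof sketch.* Given the later columns of $U$, the first $m$ nodes contribute independent centred vectors in $\mathbb R^S$. We show that they are unlikely to lie in a common half-space. The full proof is in Appendix A.4.

The range $s\le cm$ is optimal up to the constant, because an affine image of the open orthant of $\mathbb R^m$ can equal $\mathbb R^S$ only if $s<m$.

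**Remark (Few Unknown Variances).** Take $s=1$ and $m=\lceil3p^{-1}\log d\rceil$, and apply a union bound over the edges. With probability at least $1-1/d$, no edge between distinct nodes beyond $m$ has a determined sign, even if $D_{m+1},\dots,D_d$ are known exactly.

**Remark (Missing Edges).** Let $e\in S$, and let $G'$ be any graph that contains all edges of the complete DAG except possibly those in $S\setminus\{e\}$. Cycles and 2-cycles are allowed. On the event in Theorem 4.6, $\Sigma$ is generated by drifts supported in $G'$ with $A_e$ positive, negative and zero. The $\mathcal M^0$ criterion states that a faithful $\Sigma$ generated by an admissible pair leaves the sign of $e$ undetermined exactly when it is also generated with $A_e=0$. So $e$ is not identifiable at $\Sigma$ in $G'$ either.

## 5 Conclusion

In the two settings studied here, partial identifiability yields few signs once the tournament is large. Under (A1)–(A3) and for most coupling strengths, the identifiable fraction vanishes, and recovering it requires the noise variances to a relative accuracy of order $d^{-1/2}$. For the complete DAG under a triangular ensemble, the expected number of identifiable signs stays bounded.

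Theorem 4.3 gives no rate of convergence, and we do not know whether its exceptional coupling strengths exist. Our results do not cover sparse graphs, where the many missing edges constrain the diffusion matrix.

## Appendix A: Proofs

### A.1 Theorem 4.3

Here $C$ and $\rho$ denote positive constants that depend only on $K$. Probabilities refer to a uniform edge $e=(i\to j)\in E^\circ$ and a uniform node $k\in V\setminus\{i,j\}$. In Steps 5 and 6, $g$ is also random, uniform on $[0,1]$ and independent of $(e,k)$. We write $B^k(g)=\mathcal L_{\Sigma(g)}^{-1}(\Pi_k)$ and
$$\Gamma_e(g)=\sum_{l=1}^dD_l|B^l_e(g)|,$$
so that $\mu_e=g|J_e|/\Gamma_e(g)$.

**Step 1: Normalisation.** Multiply each variable $X_l$ by $(2\Lambda_l/D_l)^{1/2}$. This preserves the signs of drift entries and relative errors in $D$, and (A1)–(A3) persist with a larger $K$. We may therefore assume $D=2\Lambda$, so that $\Sigma(0)=I$.

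If $x$ is a unit eigenvector of $\Sigma(g)$ with eigenvalue $\lambda$, then (1) gives
$$1/K\le x^TDx=-2\lambda\,x^TA(g)x\le4K\lambda .$$
The eigenvalues of $\Sigma(g)$ thus lie in $[1/(4K^2),K]$. By Lemma 4.1, $\mathcal L_{\Sigma(g)}^{-1}$ has norm at most $C$ with respect to $\|\cdot\|_F$, for all $g\in[0,1]$.

**Step 2: Proof of the first claim.** By the Cauchy–Schwarz inequality,
$$\sum_e\Gamma_e(g)^2\le K^2d\sum_l\|B^l(g)\|_F^2\le Cd^2,$$
so $\mathbb E\,\Gamma_e(g)^2\le C$. For fixed $g>0$ and any $\eta>0$, Markov's inequality gives
$$\mathbb P(\mu_e<\varepsilon_d)\le\mathbb P(\sqrt d\,|J_e|\le\eta)+\frac{C\varepsilon_d^2\,d}{g^2\eta^2}.$$
Let $d\to\infty$ and then $\eta\to0$. The claim follows from (A3) and Lemma 4.2.

**Step 3: Holomorphic extension.** Fix $g_0\in[0,1]$ and put $A_0=A(g_0)$. For a complex matrix $Y$, the solution of $A_0X+XA_0^T=-Y$ is
$$X=\int_0^\infty\exp(tA_0)\,Y\exp(tA_0^T)\,dt.$$
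Let $X_0$ be the solution for $Y=I$. Then $X_0\preceq K\Sigma(g_0)$, and the Cauchy–Schwarz inequality gives $\|X\|\le\|X_0\|\|Y\|\le K^2\|Y\|$.

Replacing $g_0$ by a complex $g$ changes the operator $X\mapsto A_0X+XA_0^T$ by at most $2K|g-g_0|$ in norm. Transposes are taken without conjugation. A Neumann series shows that, for $|g-g_0|<2\rho$, equation (1) has a unique solution $\Sigma(g)$. It is symmetric by uniqueness, and $\|\Sigma(g)-\Sigma(g_0)\|\le C|g-g_0|$.

It follows that $\mathcal L_{\Sigma(g)}-\mathcal L_{\Sigma(g_0)}$ has norm at most $C|g-g_0|$ with respect to $\|\cdot\|_F$. The bound of Step 1 also holds for complex matrices, by separating real and imaginary parts. After decreasing $\rho$, a second Neumann series shows that every $B^l(g)$ is holomorphic, with $\|B^l(g)\|_F\le C$, on
$$\Omega_{2\rho}=\{g\in\mathbb C:\operatorname{dist}(g,[0,1])<2\rho\}.$$

Put $f_{e,k}(g)=d\cdot B^k_e(g)$. The mean value inequality bounds $\sup_{\Omega_\rho}|f_{e,k}|^2$ by $(\pi\rho^2)^{-1}\int_{\Omega_{2\rho}}|f_{e,k}|^2$. On $\Omega_{2\rho}$ we have $\sum_{e,k}|f_{e,k}|^2\le Cd^3$, and there are $\binom d2(d-2)$ pairs $(e,k)$. Therefore
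$$\mathbb E\sup_{\Omega_\rho}|f_{e,k}|^2\le C. \tag{3}$$

**Step 4: The second derivative at zero.** Write $\Sigma(g)=I+gR+g^2R'+\cdots$. The first-order terms of (1) give
$$R_{ab}=\frac{J_{ab}+J_{ba}}{\Lambda_a+\Lambda_b}.$$
This is non-zero for $a\ne b$. In particular, $\Sigma(g)$ is faithful for all but finitely many $g\in[0,1]$.

Write $B^k(g)=F_0+gF_1+g^2F_2+\cdots$ with $F_n\in\mathbb R^E$. Comparing coefficients in $B^k\Sigma+\Sigma(B^k)^T=-\Pi_k$ gives
$$\begin{aligned}
F_0+F_0^T&=-\Pi_k,\\
F_1+F_1^T&=-(F_0R+RF_0^T),\\
F_2+F_2^T&=-(F_1R+RF_1^T)-(F_0R'+R'F_0^T).
\end{aligned}$$
A matrix in $\mathbb R^E$ is determined by its symmetric part, so $F_0=-\Pi_k/2$. For $a\neq k$, the only possibly non-zero entry in row $a$ of $F_1$ is then $(F_1)_{ak}=\frac12\mathbf 1\{k\to a\}R_{ak}$.

Now take the $(i,j)$ entry of the third equation. Its left side is $(F_2)_e$, and the terms with $F_0$ vanish because $k\notin\{i,j\}$. We obtain
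$$f_{e,k}''(0)=-d\,\big(\mathbf 1\{k\to i\}+\mathbf 1\{k\to j\}\big)R_{ik}R_{jk}. \tag{4}$$

**Step 5: Extending the lower bound.** Fix $\gamma\in(0,1)$. By (3), there is $M$, independent of $d$, with $\mathbb P(\sup_{\Omega_\rho}|f_{e,k}|>M)\le\gamma^2$. Each of $\{i,k\}$ and $\{j,k\}$ is a uniform pair of nodes. By (4) and (A3), there is therefore $b>0$ such that, for all large $d$,
$$\mathbb P\big(k\to j\text{ and }|f''_{e,k}(0)|<b\big)\le\gamma^2.$$

Let $\mathcal H$ be the family of holomorphic functions on $\Omega_\rho$ with $|f|\le M$ and $|f''(0)|\ge b$. We claim that some $\eta>0$ satisfies
$$\operatorname{Leb}\{g\in[0,1]:|f(g)|\le\eta\}\le\gamma^2\qquad\text{for all }f\in\mathcal H.$$
Otherwise, choose a counterexample $f_n$ for each $\eta=1/n$. By Montel's theorem, a subsequence converges locally uniformly to some $f\in\mathcal H$. For every $\eta>0$, the set $\{g\in[0,1]:|f(g)|\le\eta\}$ then has measure at least $\gamma^2$. So $f$ vanishes on a subset of $[0,1]$ of positive measure. The identity theorem gives $f\equiv0$, which contradicts $|f''(0)|\ge b$.

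With this $\eta$, call $k$ *bad* for $(e,g)$ if $k\to j$ and $|f_{e,k}(g)|\le\eta$. For all large $d$, we have shown that $\mathbb P(k\text{ is bad})\le3\gamma^2$. By Markov's inequality, $(e,g)$ has more than $\gamma d$ bad nodes with probability at most $3\gamma$.

**Step 6: Proof of the second claim.** Any $n$ nodes of a tournament span $n(n-1)/2$ non-loop edges. Hence at most $4\gamma d+1$ nodes have fewer than $2\gamma d$ parents other than themselves. The edges into these nodes form a fraction at most $16\gamma^2+o(1)$ of $E^\circ$.

Suppose that $j$ has at least $2\gamma d$ such parents and that $(e,g)$ has at most $\gamma d$ bad nodes. Then at least $\gamma d-1$ nodes $k$ satisfy $|B^k_e(g)|>\eta/d$. For large $d$, this gives $\Gamma_e(g)\ge\gamma\eta/(2K)$.

Finally, $\|J\|_F^2\le K^2d$ implies $\mathbb EJ_e^2\le2K^2/(d-1)$. By Lemma 4.2 and Markov's inequality,
$$\int_0^1\varphi_d(g,\varepsilon_d)\,dg=\mathbb P(\mu_e\ge\varepsilon_d)\le3\gamma+16\gamma^2+o(1)+\frac{8K^4}{\gamma^2\eta^2\varepsilon_d^2(d-1)}.$$
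Let $d\to\infty$ and then $\gamma\to0$. The last statement of the theorem follows by taking $\varepsilon_d=1$ and applying Markov's inequality in $g$. ∎

### A.2 Auxiliary Lemmas for Section 4.2

From now on, $G$ is the complete DAG, and we condition on the diagonal of $U$. The columns $U^1,\dots,U^d$ of $U$ are then independent. Put $L=U^{-1}$, so that $\Sigma=LL^T$.

For an edge $e=(i\to j)$ with $i<j$, let $z_l=L_{jl}$ and $w_l=U_{li}$, and define
$$q_e(x)=\sum_{i\le n<l\le j}z_lw_n\,x_lx_n+\frac12\sum_{l=i}^jz_lw_l\,x_l^2. \tag{5}$$
We use two facts repeatedly. First, $z_l$ depends only on the columns $U^l,\dots,U^j$, and $z_j=1/U_{jj}$. Second, $LU=I$ gives
$$\sum_{l=k}^jz_lU_{lk}=0\qquad(k<j). \tag{6}$$
The case $k=i$ says that $q_e$ has trace zero.

**Lemma A.1.** *For every $x\in\mathbb R^d$, the entry $e$ of $\mathcal L_\Sigma^{-1}(Lxx^TL^T)$ equals $-q_e(x)$. In particular, $B^k_e=-q_e(U^k)$.*

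*Proof.* Let $B=\mathcal L_\Sigma^{-1}(Lxx^TL^T)$. The matrix $\tilde B=UBL$ is lower triangular and satisfies $\tilde B+\tilde B^T=-xx^T$. Thus $\tilde B_{ln}=-x_lx_n$ for $l>n$, and $\tilde B_{ll}=-x_l^2/2$. Expanding $B_{ji}=(L\tilde BU)_{ji}$ gives the first claim. For $x=U^k$ we have $Lxx^TL^T=\Pi_k$. ∎

The next lemma is a standard consequence of hypercontractivity.

**Lemma A.2.** *There is $\delta\in(0,1)$, depending only on the law of $\xi$, with the following property. If $Y$ is a non-constant polynomial of degree at most two in independent copies of $\xi$, then*
$$\mathbb P\big(Y-\mathbb EY<-\delta\sqrt{\operatorname{Var}Y}\big)\ge\delta^2 .$$

*Proof.* Since $\xi$ has a density, we may normalise to $\mathbb EY=0$ and $\mathbb EY^2=1$. Write $Y=Y_1+Y_2$, where $Y_1$ is multilinear without constant term and $Y_2=\sum_lb_l(\xi_l^2-1)$. These parts are uncorrelated because $\xi$ is symmetric.

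Bonami's lemma for symmetric variables gives $\mathbb EY_1^4\le\max(9,\mathbb E\xi^4)^2(\mathbb EY_1^2)^2$ (O'Donnell, 2014, Corollary 9.6). Expanding the fourth power of the independent sum $Y_2$ gives $\mathbb EY_2^4\le C(\mathbb EY_2^2)^2$. Hence $\mathbb EY^4\le C_1$ for a constant $C_1\geq1$.

Put $\delta=1/(4\sqrt{C_1})$. Hölder's inequality gives $\mathbb E|Y|\ge4\delta$, so the negative part of $Y$ has mean at least $2\delta$. By the Cauchy–Schwarz inequality, this mean is at most $\delta+\mathbb P(Y<-\delta)^{1/2}$. ∎

**Lemma A.3.** *Fix $\theta>0$. Let $a_1,\dots,a_T$ be real numbers with $a_1\ne0$, let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$, and put*
$$Z_t=\sum_{n\le t}a_n^2,\qquad M_t=\sum_{n\le t}a_n\xi_n,\qquad Q_t=\sum_{n\le t}Z_n\xi_n^2 .$$
*Call $t$ good if $M_t\le\theta\sqrt{Q_t}$. With probability at least $1-C\exp(-cT^{1/3})$, at least $cT^{1/3}$ indices are good. Here $c,C>0$ depend only on $\theta$ and the law of $\xi$.*

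*Proof.* Put $r=\lfloor(T/3)^{1/3}\rfloor$. By enlarging $C$, we may assume $r\ge1$.

*Case 1: some $t_0\in\{1,\dots,T-2r\}$ has $Z_{t_0+2r}\le2Z_{t_0}$.* By a Chernoff bound, $\sum_{t_0<n\le t_0+r}\xi_n^2\ge r/2$ except with probability $\exp(-cr)$. On this event, every $t$ with $t_0+r<t\le t_0+2r$ satisfies
$$Q_t\ge rZ_{t_0}/2\ge rZ_t/4.$$
For each such $t$, the sub-Gaussian tail bound gives $\mathbb P\big(M_t>\tfrac\theta2\sqrt{rZ_t}\big)\le\exp(-cr)$. All these $r$ indices are therefore good, except with probability $(r+1)\exp(-cr)$.

*Case 2: there is no such $t_0$.* Put $t_h=1+2r^2h\le T$ for $h=0,\dots,r$. Then $Z_{t_h}\ge2^rZ_{t_{h-1}}$ for $h\ge1$. The increments $\Delta_h=M_{t_h}-M_{t_{h-1}}$ are independent and centred, with variance at least $Z_{t_h}/2$. By Lemma A.2, each event
$$\Delta_h<-\tfrac\delta2\sqrt{Z_{t_h}}$$
has probability at least $\delta^2$. By Hoeffding's inequality, at least $\delta^2r/2$ of these events occur, except with probability $\exp(-\delta^4r/2)$.

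By Chebyshev's inequality, $M_{t_{h-1}}\le\frac\delta2\sqrt{Z_{t_h}}$ holds for all $h\ge1$, except with probability $4r2^{-r}/\delta^2$. Outside the two exceptional events, at least $\delta^2r/2$ indices $t_h$ have $M_{t_h}<0$, and these are good. ∎

### A.3 Theorem 4.5

**Admissibility and faithfulness.** For $e=(i\to j)$, Lemma A.1 gives $B^j_e=-U_{jj}U_{ji}/2$, which is almost surely non-zero. A generic $D\in PDD_d$ therefore makes all entries of (2) indexed by $E^\circ$ non-zero. The diagonal entries are non-zero because the drift is triangular and Hurwitz stable.

The entry $\Sigma_{ij}$ is a polynomial in the entries of $U$ below the diagonal. It is non-zero when $U_{ji}$ is the only non-zero such entry, so it is almost surely non-zero.

By Lemmas 4.2 and A.1, $e$ is identifiable exactly when some $\sigma\in\{-1,1\}$ satisfies
$$\sigma q_e(U^k)\ge0\qquad\text{for all }k. \tag{7}$$

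**Part 1.** Let $j=i+1$. By (6), $z_iw_i=-z_jw_j$, so
$$q_e(x)=z_jw_i\,x_ix_j+\tfrac12z_jw_j\,(x_j^2-x_i^2).$$
This gives $q_e(U^k)=0$ for $k>j$, and
$$q_e(U^i)=\tfrac12z_jw_j(w_i^2+w_j^2),\qquad q_e(U^j)=\tfrac12z_jw_jU_{jj}^2 .$$
Almost surely, these two values have the same non-zero sign.

Condition on $U^i$ and $U^j$. The values $q_e(U^k)$ with $k<i$ are then independent and almost surely non-zero. The map $(x_i,x_j)\mapsto(-x_j,x_i)$ preserves the law of $(U_{ik},U_{jk})$ and sends $q_e$ to $-q_e$. Each of these $i-1$ values therefore has the required sign with probability exactly $1/2$.

**Part 2.** Fix $\sigma$. We bound the probability of (7) by treating confounders and mediators separately.

*Confounders.* Condition on $U^i,\dots,U^d$. This fixes $q_e$ and the contributions of all mediators. The form $q_e$ is non-zero, since $z_jw_i\neq0$, and it has trace zero. The values $\sigma q_e(U^k)$ with $k<i$ are thus independent, centred, non-constant quadratic polynomials in copies of $\xi$. By Lemma A.2, they are all non-negative with conditional probability at most
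$$(1-\delta^2)^{i-1}. \tag{8}$$

*Mediators.* Put $T=j-i-1$. We may assume $T\ge1$, since otherwise (8) suffices. For $1\le t\le T+1$, let $\mathcal F_t$ be the $\sigma$-field generated by $U^i$ and $U^{j-t+1},\dots,U^j$.

Let $t\le T$ and $k=j-t$. The column $U^k$ is independent of $\mathcal F_t$. The vector $w$ and all $z_l$ with $l>k$ are $\mathcal F_t$-measurable. Using (6) to eliminate $z_k$ from (5), we get
$$q_e(U^k)=\sum_{k<n<l\le j}z_lw_nU_{lk}U_{nk}+\frac12\sum_{k<l\le j}z_lw_lU_{lk}^2+\frac12w_kU_{kk}\sum_{k<l\le j}z_lU_{lk}. \tag{9}$$

Adopt the notation of Lemma A.3 with $a_t=\sigma z_{j+1-t}$ and $\xi_t=w_{j+1-t}$. Then
$$M_t=\sigma\sum_{k<l\le j}z_lw_l,\qquad Q_t=\sum_{k<n\le l\le j}z_l^2w_n^2 .$$
Both are $\mathcal F_t$-measurable, and $Q_t>0$ almost surely. Given $\mathcal F_t$, the three sums in (9) are uncorrelated. With $c_0=\min\{1,\operatorname{Var}(\xi^2)/4\}>0$, it follows that
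$$\mathbb E[\sigma q_e(U^k)\mid\mathcal F_t]=M_t/2,\qquad\operatorname{Var}[q_e(U^k)\mid\mathcal F_t]\ge c_0Q_t .$$

Take $\theta=2\delta\sqrt{c_0}$. If $t$ is good, the conditional mean is at most $\delta$ conditional standard deviations. Lemma A.2 then gives $\mathbb P(\sigma q_e(U^k)<0\mid\mathcal F_t)\ge\delta^2$.

Let $N_t$ be the number of good indices up to $t$. Put $Y_0=1$ and
$$Y_t=(1-\delta^2)^{-N_t}\,\mathbf 1\{\sigma q_e(U^{j-n})\ge0\text{ for }n=1,\dots,t\}.$$
The variables $Y_{t-1}$ and $N_t$ are $\mathcal F_t$-measurable, so $\mathbb E[Y_t\mid\mathcal F_t]\le Y_{t-1}$. Hence $\mathbb EY_T\le1$.

The sequence $(a_t)$ depends only on columns after $U^i$, so it is independent of $(\xi_t)$. Also $a_1=\sigma/U_{jj}\ne0$. Lemma A.3 therefore applies conditionally on $(a_t)$, and
$$\begin{aligned}
\mathbb P\big(\sigma q_e(U^k)\ge0\text{ for all }i<k<j\big)&\le\mathbb P(N_T<cT^{1/3})+(1-\delta^2)^{cT^{1/3}}\,\mathbb EY_T\\
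&\le C\exp(-c'T^{1/3})
\end{aligned}$$
for a constant $c'>0$. Multiplying by (8), summing over both values of $\sigma$ and adjusting the constants proves Part 2.

**Part 3.** The bound in Part 2 is summable over all $i\ge1$ and $j-i\ge1$. ∎

### A.4 Theorem 4.6

Put $p=\delta^2$ and $v_k=(B^k_e)_{e\in S}\in\mathbb R^S$. Condition on $U^{m+1},\dots,U^d$. This fixes the forms $q_e$ for $e\in S$, and these forms involve only coordinates beyond $m$. Hence $v_1,\dots,v_m$ are independent.

The forms $q_e$ with $e\in S$ are linearly independent. Indeed, suppose that $\sum_{e\in S}u_eq_e=0$. The matrices $Lxx^TL^T$ span the symmetric matrices, so Lemmas A.1 and 4.1 give $\sum_{e\in S}u_eB_e=0$ for every $B\in\mathbb R^E$. This forces $u=0$.

For fixed $u\ne0$ and $k\le m$, the variable $u\cdot v_k$ is therefore a non-zero quadratic form of trace zero in independent copies of $\xi$. Since $\xi$ has a density, and by Lemma A.2,
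$$\mathbb P(u\cdot v_k=0)=0,\qquad\mathbb P(u\cdot v_k<0)\ge p. \tag{10}$$
The first identity implies that, almost surely, any $s$ of the vectors $v_1,\dots,v_m$ are linearly independent.

Suppose that the convex cone generated by $v_1,\dots,v_m$ is not $\mathbb R^S$. Its dual cone $\{u:u\cdot v_k\ge0\text{ for all }k\le m\}$ is then a non-zero polyhedral cone that contains no line. It thus has an extreme ray, and this ray is orthogonal to $s-1$ of the vectors.

There are $\binom m{s-1}$ choices of these vectors. Each choice determines two candidate rays, which are independent of the other $m-s+1$ vectors. By (10),
$$\mathbb P\big(\operatorname{cone}(v_1,\dots,v_m)\ne\mathbb R^S\big)\le2\tbinom m{s-1}(1-p)^{m-s+1}.$$
If $s\le cm$ with $c\le1/2$, the right side is at most $2\exp\big(cm(1+\log(1/c))-pm/2\big)$. This is at most $2\exp(-cm)$ when $c$ is small enough in terms of $p$.

Finally, suppose that the cone is $\mathbb R^S$. Given $y$ and $D_{m+1},\dots,D_d$, choose $b_1,\dots,b_m\ge0$ with
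$$y-\sum_{k>m}D_kv_k-\sum_{k\le m}v_k=\sum_{k\le m}b_kv_k .$$
Set $D_k=1+b_k>0$ for $k\le m$. By (2), the resulting drift has $A_e=y_e$ for all $e\in S$. ∎
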